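# Constructed Instrumental Variables without Functional Forms: An Exact Rank Condition for Causal Effects under Unknown Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Constructed instrumental variables adjust for an error-prone confounder without validation data, replicates or external instruments. In their existing form, they require an outcome regression that is parametrically specified and linear in that confounder. We remove both requirements. The outcome follows an additive model with an identity, log or logit link, in which the contribution of the confounder and the contribution of the treatment and other covariates are unknown functions. The error mechanism is also unknown. It may be biased or heteroscedastic, and may depend on the outcome. We find the identified set exactly, and obtain a rank condition on the observed data that is necessary and sufficient for identification of the causal effect. For a confounder with $r$ categories, $r+1$ strata in general position suffice. For continuous confounders, we verify the condition in heteroscedastic normal models and in two wider families. We also give a root-$n$ estimator with asymptotically normal inference, and identify natural indirect effects of an error-prone exposure.

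## 1. Introduction

Adjusting for a noisy measurement of a confounder leaves residual confounding, and the data needed for a standard correction are often unavailable. Building on Lewbel (1997), Miles, Valeri and Coull (2024) showed that functions of the treatment and the error-free covariates can stand in for an external instrumental variable (IV). Their method assumes that the outcome regression has a known form and is linear in the error-prone variable. They leave nonlinear link functions as an open problem.

The known form matters as much as the link. Their application concerns the effect of prenatal lead exposure on birth length in Bangladesh, with maternal protein intake as an error-prone confounder. A nonlinear function of lead exposure is a valid instrument only if it is absent from the birth length regression. An unmodeled curve in the dose-response function therefore invalidates the instrument. We ask what constructed IVs can identify when no functional form is known.

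Several literatures answer parts of this question. Hu and Schennach (2008) and Miao, Geng and Tchetgen Tchetgen (2018) allow unknown nonclassical error, but need a further variable that is excluded from the outcome model. Schennach and Hu (2013) need no such variable under classical error. Chen, Hu and Lewbel (2009) and Hu, Schennach and Shiu (2022) need none under nonclassical error. These three papers use a regression error that is independent of the regressor, which does not suit binary or count outcomes. Other methods based on a single proxy assume a known error mechanism (Vollmer, Pfister and Weichwald, 2026), a deterministic outcome (Xu and Gretton, 2023), or a proxy for the potential outcome itself (Park, Richardson and Tchetgen Tchetgen, 2024). Miles, Schwartz and Tchetgen Tchetgen (2018) allow nonlinear links in a treatment model that is linear in the confounder on the link scale.

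The closest result is that of Ben-Moshe, D'Haultfœuille and Lewbel (2017). They identify a nonparametric additive model by using conditional covariances to remove the direct effect of the covariates. They assume an identity link, additive classical error, and a location model for the latent variable given the covariates. Our general theorem needs none of these. We also draw on Lewbel (2012), who uses heteroscedasticity for identification in linear models, and on Nagasawa (2018) and Tien (2023), who isolate variation in observed variables that is unrelated to a proxy.

Our starting point is the following observation. If a function of the treatment and covariates is mean independent of an informative measurement, it is a valid instrument. It then remains valid after multiplication by any function of that measurement. These products supply enough moment restrictions to recover an unrestricted direct effect.

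We make four contributions. First, we show that the products carry all the identifying information in the model, and we describe the identified set by a σ-field of the observed data. Second, we verify the resulting rank condition for categorical and continuous confounders. Third, we give a second identification result, based on matched pairs, that does not require any exact instrument to exist. Fourth, we obtain root-$n$ inference without rate conditions on ill-posed nuisance problems.

Section 2 treats identification, Section 3 estimation and Section 4 mediation. Section 5 discusses limitations. All proofs are in Section S1.

## 2. Identification of treatment effects with error-prone confounders

### 2.1 The model

Let $Y$ be the outcome, $Z$ the treatment and $C$ the error-free covariates, and put $V=(Z,C)$. The confounder $X$ is unobserved and $W$ is its measurement. Either may be discrete, continuous or vector-valued. We observe $O=(W,V,Y)$. Statements about random variables and σ-fields hold up to null sets.

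For a function $h$ of $V$, define $D$ and $Y_h$ according to the link $\ell$:

| Link $\ell$ | Outcome | $D$ | $Y_h$ |
|---|---|---|---|
| identity | real | $1$ | $Y-h(V)$ |
| log | nonnegative | $1$ | $Ye^{-h(V)}$ |
| logit | binary | $1-Y$ | $Ye^{-h(V)}$ |

Write $P_0$ and $E_0$ for probability and expectation given $D=1$. Thus $P_0$ is the population law for the first two links, and the law among non-cases for the third. Let $F_v$ be the law of $X$ given $V=v$ under $P_0$.

**Assumption 1.** For unknown real-valued functions $g$ and $h$,
$$\ell\{E(Y\mid X,W,V)\}=g(X,W)+h(V).$$
The variables $h(V)$, $E(|Y|\mid V)$ and $1/E(D\mid V)$ are bounded.

**Assumption 2.** Under $P_0$, $W$ is independent of $V$ given $X$.

In the Bangladesh example, these assumptions allow any effect of protein intake, any dose-response curve for lead, and any interaction of lead with the other covariates. Misreporting may depend on true intake in any way, but not additionally on $V$.

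Because $g$ may depend on $W$, the error may be differential with respect to the outcome. For instance, suppose that $\operatorname{logit}P(Y=1\mid X,V)=g_0(X)+h(V)$, and that $W$ has a positive density $p_Y(w\mid X)$ given $(X,V,Y)$. Then the model holds with $g=g_0+\log(p_1/p_0)$. This covers recall bias in case-control studies.

**Assumption 3.** For integrable $a(V)$, $E\{a(V)D\mid W\}=0$ implies $E\{a(V)D\mid X\}=0$. For the log and logit links, the same holds with $Y$ in place of $D$.

This says that the measurement detects the dependence between $V$ and $X$. It follows from the usual completeness condition that the error mechanism is injective on finite signed measures, imposed on cases and non-cases separately if their mechanisms differ. Examples are a misclassification matrix of full rank, and an injective function of $X$ plus independent noise with a nonvanishing characteristic function.

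Assumptions 1 and 2 imply that $\ell\{E(Y\mid X,V)\}=g_0(X)+h(V)$ for some $g_0$. For causal statements we assume consistency, positivity, and no unmeasured confounding given $(X,C)$. The contrast
$$h(z',C)-h(z'',C)\tag{1}$$
is then the conditional causal mean difference, log mean ratio or log odds ratio. The mean potential outcome $E\{Y(z)\}$ equals $E\{Y-h(V)+h(z,C)\}$ under the identity link and $E\{Ye^{h(z,C)-h(V)}\}$ under the log link.

### 2.2 Constructed IVs and the exact rank condition

Define the space of constructed IVs by
$$\mathcal N=\big\{a: E|a(V)|<\infty,\ E\{a(V)D\mid W\}=0\big\}.$$

**Lemma 1.** Under Assumptions 1–3,
$$E\{a(V)\,b(W)\,Y_h\}=0\quad\text{for all }a\in\mathcal N\text{ and all bounded }b.\tag{2}$$

Neither $g$ nor the error mechanism appears in (2). To describe its solutions, let
$$\mathcal G=\{A\in\sigma(V): a1_A\in\mathcal N\text{ for every }a\in\mathcal N\}.$$
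This is a σ-field, and it is determined by the law of $O$. Call a bounded function $\tilde h$ *compatible* if the law of $O$ can be generated by some latent variable satisfying Assumptions 1–3 with $\tilde h$ in place of $h$.

**Theorem 1.** Suppose Assumptions 1–3 hold, for any of the three links. For bounded $\tilde h$, the following are equivalent:

- (a) $\tilde h$ is compatible.
- (b) $\tilde h$ solves (2).
- (c) $h-\tilde h$ is $\mathcal G$-measurable.

Hence $h$ is identified up to a constant if and only if $\mathcal G$ is trivial. The causal contrasts (1) are identified if and only if
$$\mathcal G\subseteq\sigma(C).\tag{3}$$
If $Y$ is bounded and $\operatorname{Var}(Y\mid X,W,V)$ is bounded away from zero, these two criteria remain necessary when competing models must also satisfy positivity.

Thus $\mathcal G$ is the part of $V$ that could belong to the confounder without the measurement revealing it. If $F_v$ depends on $v$ only through an index $S(v)$, then
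$$\mathcal G\subseteq\sigma\{S(V)\}.\tag{4}$$
For example, if $h$ is known to be linear, its slopes are identified unless a nonconstant linear function of $V$ is a function of $S(V)$. This is the counterpart, for unknown $g$, of the nonlinearity condition of Miles et al. (2024).

The bound (4) is what one obtains by comparing strata that have the same confounder distribution. Theorem 1 goes further, because $\mathcal G$ can be trivial even when no two strata have the same distribution.

To see how, take binary $X$ and $W$ and the identity link, and put $p=E(W\mid V)$. Both $E(Y_h\mid V)$ and $E(Y_hW\mid V)$ are affine in $p$. If the first has slope $\gamma$, then
$$\operatorname{Cov}(Y,W\mid V)=c_0+c_1p-\gamma p^2.$$
Three distinct values of $p$ determine $\gamma$. They therefore determine $h(V)=E(Y\mid V)-\gamma p$ up to a constant.

### 2.3 When the rank condition holds

The conditions in the next theorem concern only the true law. Competing models need not satisfy them, and the analyst need not know which one holds.

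**Theorem 2.** Under Assumptions 1–3, $\mathcal G$ is trivial in each of the following settings, all stated under $P_0$.

(a) *Categorical confounder.* $X$ takes $r$ values, with probability vector $\pi(V)$. The support of $\pi(V)$ contains $r+1$ points, any $r$ of which are linearly independent.

(b) *Exponential family.* For an arbitrary base measure $\mu$,
$$F_v(dx)=\exp[\theta(v)^TT(x)-c\{\theta(v)\}]\,\mu(dx).$$
The statistic $T(X)$ lies in a real algebraic subset of $\mathbb R^k$ that contains no line. The parameter $\theta(V)$ has a density that is positive on a connected open set $\Theta$ and zero elsewhere.

(c) *Shape depending on treatment.* $Z$ is binary and $X=m(V)+\eta\in\mathbb R^d$. Given $V$, $\eta$ has density $f_Z$, with nonvanishing characteristic function $\varphi_Z$. In each arm, $m(V)$ has a positive density on $\mathbb R^d$. For $\chi=\varphi_1/\varphi_0$, no $\xi\ne0$ satisfies $\chi(s+\xi)=\chi(s)\chi(\xi)$ for all $s$.

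In contrast, equality holds in (4) in the following cases:

- $S=V$, when $X$ and $V$ are categorical and the vectors $\pi(v)$ are linearly independent;
- $S=\theta(V)$, for an exponential family with $k=1$ and atomless $T(X)$;
- $S=m(V)$, when $f_0=f_1$ in the model of (c).

By (a) and the first contrasting case, $r+1$ is exactly the number of generic strata needed. For finite $V$, triviality of $\mathcal G$ means that the vectors $\pi(v)$ form a connected matroid (Oxley, 2011).

Setting (b) includes $T(x)=(x,\ldots,x^k)$ for every $k\ge2$, and $T(x)=(x,\|x\|^2)$ for vector $x$. In particular, it includes normal confounders whose mean and variance vary freely with $V$. Setting (c) needs only one continuous covariate when $d=1$. Its condition on $\chi$ holds whenever $|\chi(s)|\to0$ as $\|s\|\to\infty$, and it is symmetric in the two arms.

### 2.4 Identification when no constructed IV exists

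For a continuous confounder, $\mathcal N$ may be $\{0\}$. By Theorem 1, a further assumption is then needed. We use a bridge condition of the kind introduced by Miao et al. (2018). Fix bounded functions $b_0=1,b_1,\ldots,b_J$ of $W$, with $J\ge1$.

**Assumption 4.** There are integrable $\beta_j(W)$ such that
$$E\{Y_hb_j(W)-D\beta_j(W)\mid V\}=0,\qquad j=0,\ldots,J.\tag{5}$$

Let $\Gamma=g(X,W)$ for the identity link and $\Gamma=e^{g(X,W)}$ otherwise. Assumption 4 holds if $q_j(x)=E_0(\Gamma b_j\mid X=x)$ has an unbiased estimator $\beta_j(W)$. For example, suppose $X$ is bounded, $W-X$ is independent Laplace noise of scale $\sigma$, and $g$ and $b_j$ are smooth, with $g$ a function of $X$ alone. Extend $q_j$ to a smooth function of compact support. Then $\beta_j=q_j-\sigma^2q_j''$ is a solution.

Put $k(x)=E(b_1\mid X=x)$ for the identity link, and $k(x)=E(Yb_1\mid X=x)/E(Y\mid X=x)$ otherwise. Say that $V$ is *complete for pairs* if the laws $F_v$ are mutually absolutely continuous, and every symmetric function $s$ with $\iint s\,dF_V\,dF_V=0$ almost surely vanishes almost everywhere.

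**Theorem 3.** Suppose Assumptions 1, 2 and 4 hold, $V$ is complete for pairs, and $k(X)$ is not constant. Then every solution $(\tilde h,\tilde\beta_0,\ldots,\tilde\beta_J)$ of (5), with $\tilde h$ bounded and each $\tilde\beta_j$ integrable, has $\tilde h-h$ constant.

Completeness for pairs holds if $F_v(dx)\propto\exp\{\theta_1(v)x+\theta_2(v)T(x)\}\mu(dx)$, where $T$ is any strictly convex or strictly concave function and $\theta(V)$ has a density. For the logit link, it also holds if the population law of $X$ given $V$ has this form and $(\theta(V),h(V))$ has a density.

The reason is that two subjects matched on $V$ share the value $h(V)$, which cancels when they are compared. So $V$ is a valid instrument for the pair, although it is invalid for either subject.

## 3. Estimation and inference

Let $\nu_0$ and $\nu_1$ be specified, mutually singular probability laws for $V$, both absolutely continuous with respect to its true law $P_V$. We fix the constant in $h$ as follows.

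- For the identity link, set $\int h\,d\nu_0=0$, $f=h$ and $R=-1$.
- For the other links, set $\int e^{-h}d\nu_0=1$, $f=e^{-h}-1$ and $R=Y$.

In both cases $Y_h=Y+Rf(V)$ and $\int f\,d\nu_0=0$. The target is $\psi=\int f\,d\nu_1$.

For a binary treatment, let $\nu_z$ set $Z=z$ and draw $C$ from a standard population $\nu$. Under the identity link, $\psi$ is then the standardized average treatment effect. Under the other links, $1/(1+\psi)$ is the average of the conditional causal mean ratios or odds ratios, with weights proportional to $e^{-h(1,c)}\nu(dc)$.

Let $\mathcal H_V$ and $\mathcal H_W$ be separable reproducing kernel Hilbert spaces with bounded measurable kernels. We require that $\mathcal H_V$ separate finite signed measures, as it does for Matérn kernels. Define
$$\mathbb U=\Big\{q\in\mathcal H_V:\int q\,d\nu_0=0\Big\}\times\mathcal H_W^{J+1},\qquad\mathbb A=\mathcal H_V^{J+1}.$$
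For $u=(q,\beta_0,\ldots,\beta_J)\in\mathbb U$ and $a\in\mathbb A$, let
$$\rho(O;a,u)=\sum_{j=0}^Ja_j(V)\big[\{Y+Rq(V)\}b_j(W)-D\beta_j(W)\big].$$
Define $r\in\mathbb A$, $l\in\mathbb U$ and the operator $M:\mathbb U\to\mathbb A$ by
$$E\rho(O;a,u)=\langle a,r-Mu\rangle,\qquad\langle l,u\rangle=\int q\,d\nu_1.$$

Given $2n$ independent observations, let $\hat r$ and $\hat M$ be the empirical versions of $r$ and $M$ from the first $n$. Compute the two ridge solutions
$$\hat u=(\hat M^*\hat M+n^{-1}I)^{-1}\hat M^*\hat r,\qquad\hat a=(\hat M\hat M^*+n^{-1/2}I)^{-1}\hat Ml.$$
The estimator is
$$\hat\psi=\langle l,\hat u\rangle+\frac1n\sum_{i=n+1}^{2n}\rho(O_i;\hat a,\hat u).$$
Let $\hat\sigma^2$ be the sample variance of the $n$ summands.

To state the instrument strength condition, define, for the identity link,
$$A_j=E(b_j\mid V),\qquad\alpha=\frac{d(\nu_1-\nu_0)}{dP_V},$$
and, for the other links,
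$$A_j=E(Y_hb_j\mid V),\qquad\alpha=-(1+f)\,\frac{d\{\nu_1-(1+\psi)\nu_0\}}{dP_V}.$$
In both cases $E\alpha(V)=0$.

**Assumption 5.** $\alpha=\sum_ja_jA_j$ for some $a_j\in\mathcal N\cap\mathcal H_V$.

**Theorem 4.** Suppose Assumptions 1, 4 and 5 hold, with $f\in\mathcal H_V$, $\beta_j\in\mathcal H_W$ and $EY^4<\infty$. For the identity and log links, suppose also that $\operatorname{Var}(Y\mid W,V)$ is bounded away from zero. Then
$$\sqrt n(\hat\psi-\psi)/\hat\sigma\rightsquigarrow N(0,1)\qquad\text{and}\qquad\hat\sigma=O_p(1).$$

Neither the bridges nor the instruments need be unique. The debiasing step follows the literature on functionals of inverse problems (Severini and Tripathi, 2012; Bennett et al., 2022), where conditions like Assumption 5 are usually imposed directly. Here we can derive it from the distribution of the confounder.

**Theorem 5.** Suppose Assumptions 1 and 2 hold.

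(a) Let $V$ and $W$ take finitely many values, and let the $b_j$ span all functions of $W$. If Assumption 3 holds and $\mathcal G$ is trivial, then Assumptions 4 and 5 hold.

(b) Let $V$ have a smooth positive density under $P_0$ on $\mathcal O$, a finite disjoint union of open subsets of $\mathbb R^d$. Let
$$F_v(dx)\propto\exp\{\theta_1(v)x+\theta_2(v)x^2\}\mu(dx),$$
where $\theta$ is smooth, its derivative has rank two everywhere, and $\theta(\mathcal O)$ is connected. Suppose that $k$ is monotone, $k(X)$ is not constant, $h$ is smooth, $\nu_0$ and $\nu_1$ have densities in $C_c^\infty(\mathcal O)$, and $C_c^\infty(\mathcal O)\subseteq\mathcal H_V$. Then Assumption 5 holds with $J=1$.

The disjoint union in (b) allows a discrete treatment. Together with the Laplace example of Section 2.4, part (b) gives root-$n$ inference with a continuous confounder and nonparametric $g$ and $h$. The estimator uses no knowledge of the error law or of the family $F_v$.

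## 4. Effect modification and mediation

Assumption 1 excludes interaction between the treatment and the confounder. This can be relaxed when the covariates alone satisfy the rank condition.

**Corollary 1.** Take the identity link and binary $Z$. Suppose Assumptions 1–3 hold with $g_Z(X,W)$ in place of $g(X,W)$. Suppose that $\mathcal G$, computed within the arm $Z=z$, is trivial, and that an integrable $q(C)$ satisfies $E\{1(Z=z)q(C)\mid W\}=1$. Then $E\{Y(z)\}$ is identified by
$$E\big[h(z,C)+1(Z=z)q(C)\{Y-h(z,C)\}\big].$$

Now let $X$ be a scalar error-prone exposure and $Z$ a mediator. Take the identity link, with $g=g(X)$. Under the standard mediation assumptions (Miles et al., 2024, Section S5), the natural indirect effect is
$$\mathrm{NIE}(x',x'')=E\big[E\{h(V)\mid X=x',C\}-E\{h(V)\mid X=x'',C\}\big].$$

**Corollary 2.** Suppose Assumptions 1–3 and (3) hold, $W$ and $Y$ have finite variances, and $E(W\mid X)=X$. Suppose that $E\{h(V)\mid X,C\}=\gamma_0(C)+\gamma_1(C)X$ and $\operatorname{Cov}\{X,g(X)\mid C\}\ne0$. Then the indirect effect is identified by
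$$\mathrm{NIE}(x',x'')=(x'-x'')\,E\left[\frac{\operatorname{Cov}\{h(V),Y_h\mid C\}}{\operatorname{Cov}(W,Y_h\mid C)}\right].$$

The adjusted outcome $Y_h$ serves here as an instrument, a device also used by Miles et al. (2018). The direct effect $g$ may be nonlinear, and the error variance may depend on the exposure.

## 5. Discussion

Constructed IVs do not depend on a known regression function, on linearity in the confounder, or on an identity link. Under Assumptions 1–3, what they identify is determined by the linear relations among the confounder distributions in different strata.

Our assumptions are not nested with those of Miles et al. (2024). They restrict only the conditional mean of the error, whereas Assumption 2 is a conditional independence. They also allow parametric interactions between $X$ and $C$, which we exclude. Additivity and Assumption 3 require subject-matter justification.

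Several questions remain open. For a continuous confounder, small changes in its distribution can destroy the exact relations that define $\mathcal N$. Theorem 3 can still give identification, but we have not derived a rate in that case. Theorem 4 is pointwise and does not claim efficiency, and its approximation may be poor when the instruments are weak. For the logit link we identify conditional odds ratios, not marginal risks. Links such as the probit lack the factorization behind Lemma 1 and need a different argument.

## S1. Proofs

### Proof of Lemma 1

For each link, Assumption 1 says that
$$E(Y_h\mid X,W,V)=\Gamma\,E(D\mid X,W,V).\tag{S1}$$
Hence $E(|\Gamma|D\mid V)$ is bounded, which justifies the expectations below. Assumption 2 gives $E_0(a\mid X,W)=E_0(a\mid X)$. With Assumption 3, this yields
$$a\in\mathcal N\iff E_0(a\mid X)=0\iff E_0(a\mid X,W)=0.\tag{S2}$$
So for $a\in\mathcal N$,
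$$E(abY_h)=E(D)\,E_0\{b\Gamma E_0(a\mid X,W)\}=0.\qquad\square$$

We record two further consequences. First, (S1) and Assumption 2 give
$$E(Y_h\mid X,V)=E_0(\Gamma\mid X)\,E(D\mid X,V),$$
which is the model for $E(Y\mid X,V)$ stated in Section 2.1.

Second, for the log and logit links, let $\mathcal N_1$ be the space of integrable $a(V)$ with $E(aY\mid W)=0$. Then
$$\mathcal N_1=e^{-h}\mathcal N.\tag{S3}$$
Lemma 1 gives one inclusion. For the other, let $ae^{-h}\in\mathcal N_1$. Assumption 3 gives
$$0=E(aY_h\mid X)=E_0(\Gamma\mid X)\,E(aD\mid X).$$
The first factor is positive, so $a\in\mathcal N$ by (S2).

### Proof of Theorem 1 and of (4)

Call a bounded $\delta(V)$ a *multiplier* if $\delta\mathcal N\subseteq\mathcal N$. Multipliers form an algebra containing the constants. Since $\mathcal N$ is closed in $L^1$, the algebra is closed under bounded pointwise limits. It follows that $\mathcal G$ is a σ-field. By the monotone class theorem, every bounded Borel function of a multiplier is a multiplier. Thus the multipliers are exactly the bounded $\mathcal G$-measurable functions.

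*(a) implies (b).* Apply Lemma 1 to the competing model, which has the same $\mathcal N$.

*(b) implies (c).* For the identity link, subtracting the two versions of (2) gives $E\{(h-\tilde h)ab\}=0$ for all $a\in\mathcal N$ and bounded $b$. So $h-\tilde h$ is a multiplier. For the other links, (b) says that $e^{-\tilde h}\mathcal N\subseteq\mathcal N_1$. By (S3), $e^{h-\tilde h}$ is a multiplier.

*(c) implies (a).* Put $\delta=h-\tilde h$, $\tilde X=(X,\delta(V))$ and $\tilde g(\tilde X,W)=g(X,W)+\delta(V)$. Assumption 1 holds with $(\tilde g,\tilde h)$. Assumption 2 is preserved when a function of $V$ is added to the conditioning set.

If $a\in\mathcal N$, then $a\,\phi(\delta)\in\mathcal N$ for every bounded Borel $\phi$. Thus $E\{aD\phi(\delta)\mid X\}=0$ for every such $\phi$, which means that $E(aD\mid\tilde X)=0$. By (S3), the same argument applies to $\mathcal N_1$. So Assumption 3 holds.

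The two identification criteria follow, because adding $\delta$ to $h$ leaves all contrasts (1) unchanged exactly when $\delta$ is a function of $C$.

*Preserving positivity.* Fix a small $\kappa>0$, and let $\delta$ be $\mathcal G$-measurable with $|\delta|\le\kappa/8$. We take $\tilde h=h-\delta$ and $\tilde X=(X,B)$ for a binary variable $B$. For the identity link, put
$$p=\tfrac12+\delta/\kappa,\qquad\tilde g=g+\kappa(B-\tfrac12).$$
For the other links, put
$$p=\tfrac12+(e^\delta-1)/\kappa,\qquad\tilde g=g+\log\{1+\kappa(B-\tfrac12)\}.$$
In both cases $p\in[1/4,3/4]$.

For the identity and log links, let $\bar y=E(Y\mid X,W,V)$ and $\bar y_B=\ell^{-1}(\tilde g+\tilde h)$. Then $p\bar y_1+(1-p)\bar y_0=\bar y$ and $\bar y_1-\bar y=O(\kappa)$. Generate $B$ with
$$P(B=1\mid Y,X,W,V)=p+\frac{p(\bar y_1-\bar y)(Y-\bar y)}{\operatorname{Var}(Y\mid X,W,V)}.$$
This lies in $(0,1)$ for small $\kappa$. Given $(X,W,V)$, the means of $B$ and $YB$ are $p$ and $p\bar y_1$. Hence Assumption 1 holds.

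For the logit link, let this probability be $p$ when $Y=0$ and $p(1+\kappa/2)e^{-\delta}$ when $Y=1$. Bayes' rule gives Assumption 1.

In all cases $P_0(B=1\mid X,W,V)=p(V)$, which gives Assumption 2. Given $(X,W,V)$, the mean of $DB$ is a bounded $\mathcal G$-measurable multiple of the mean of $D$. For the log and logit links, the same is true of $YB$ and $Y$. Assumption 3 follows as before. Finally, $P(B=1\mid X,V)$ is bounded away from zero and one. Conditioning on $B$ therefore changes the treatment density by a factor bounded away from zero, so positivity is preserved.

*Proof of (4).* Let $\delta$ be a multiplier. Since $X$ and $V$ are independent given $S$ under $P_0$, the function $a=\delta-E_0(\delta\mid S)$ lies in $\mathcal N$. Hence $\delta a\in\mathcal N$, and $0=E_0(\delta a)=E_0(a^2)$. $\square$

### Proof of Theorem 2

Throughout we use (S2). Integrability of a function of $V$ is the same under $P$ and $P_0$, by Assumption 1.

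**(a)** Here $\mathcal N=\{a:E_0(a\pi)=0\}$. For $A\in\sigma(V)$, let
$$L_A=\{E_0(a1_A\pi):a\text{ integrable}\}.$$
This is the smallest subspace that contains $\pi(V)$ almost surely on $A$. By the definition of $\mathcal G$, we have $A\in\mathcal G$ if and only if $L_A\cap L_{A^c}=\{0\}$.

Suppose this holds with $0<P(A)<1$. Both subspaces are nonzero, so both are proper. Each of the $r+1$ given points lies in one of them, and neither contains all the points. The linear relation among the points has no zero coefficient. Its part in $L_A$ involves between one and $r$ points, so it is a nonzero vector. By the relation, that vector also lies in $L_{A^c}$. This is a contradiction.

**(b)** By (4), a multiplier has the form $\delta(\theta)$. Let $\mathcal T$ be the support of $T(X)$, and let $\mathcal I$ be the ideal of real polynomials vanishing on $\mathcal T$. Let $w$ be the density of $\theta(V)$. For $p\in\mathcal I$ and $\phi\in C_c^\infty(\Theta)$, put
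$$a=e^{c(\theta)}\{p(-\partial)\phi\}(\theta)/w(\theta).$$
This function is integrable. For $t\in\mathcal T$, integration by parts gives
$$\int e^{\theta^Tt}p(-\partial)\phi\,d\theta=p(t)\int e^{\theta^Tt}\phi\,d\theta=0.$$
So $a\in\mathcal N$, and therefore $\delta a\in\mathcal N$. That is,
$$\int\delta(\theta)e^{\theta^Tt}p(-\partial)\phi\,d\theta=0$$
for almost every $t$ under the law of $T(X)$. By continuity this holds for all $t\in\mathcal T$. As distributions on $\Theta$, we obtain
$$p(\partial+t)\delta=0\qquad(p\in\mathcal I,\ t\in\mathcal T).\tag{S4}$$

Let $\mathcal J$ be the ideal of complex polynomials generated by the functions $\xi\mapsto p(\xi+t)$. Let $\mathfrak m$ be the ideal generated by $\xi_1,\ldots,\xi_k$. We show that $\mathfrak m\subseteq\mathcal J$.

First, the gradients $\nabla p(t)$ span $\mathbb R^k$. Otherwise some real $\xi\ne0$ satisfies $\partial_\xi\mathcal I\subseteq\mathcal I$. By Taylor's formula, every $p\in\mathcal I$ then vanishes on the line $t+\mathbb R\xi$. This line would lie in the given algebraic set, which is excluded. Since $p(t)=0$, the spanning property gives $\mathfrak m\subseteq\mathcal J+\mathfrak m^2$. Iterating gives $\mathfrak m\subseteq\mathcal J+\mathfrak m^N$ for every $N$.

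Next, let $\xi\in\mathbb C^k$ be a common zero of $\mathcal J$. Translation by $\xi$ then maps $\mathcal I+i\mathcal I$ into itself. So $p(t+j\xi)=0$ for every positive integer $j$. This is a polynomial in $j$, so it vanishes identically and $\xi^T\nabla p(t)=0$. Hence $\xi=0$. Hilbert's Nullstellensatz now gives $\mathfrak m^N\subseteq\mathcal J$ for some $N$.

Thus $\mathfrak m\subseteq\mathcal J$, and (S4) implies $\nabla\delta=0$. Since $\Theta$ is connected, $\delta$ is constant.

**(c)** By (4), a multiplier has the form $\delta_Z(m)$. Multiplying by the joint density of $(Z,m(V))$ identifies integrable functions of $(Z,m)$ with arbitrary pairs $(a_0,a_1)$ in $L^1(\mathbb R^d)$. A pair lies in $\mathcal N$ exactly when $a_0*f_0+a_1*f_1=0$. For each $y$, the pair $(f_1(\cdot-y),-f_0(\cdot-y))$ has this property.

Multiply this pair by $\delta$ and take Fourier transforms. Write
$$K_{z,s}(u)=e^{is^Tu}f_z(u)/\varphi_z(s),\qquad(K\star\delta)(y)=\int\delta(y+u)K(u)\,du.$$
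We obtain
$$K_{1,s}\star\delta_0=K_{0,s}\star\delta_1\qquad\text{for all }s.\tag{S5}$$
Combining (S5) at $s$ and at $0$ gives
$$(K_{1,s}*K_{0,0}-K_{0,s}*K_{1,0})\star\delta_0=0.$$
The Fourier transform of the kernel in parentheses, at $\xi$, is
$$\frac{\varphi_0(s+\xi)\varphi_0(\xi)}{\varphi_1(s)}\{\chi(s+\xi)-\chi(s)\chi(\xi)\}.$$
As $s$ varies, these transforms have no common zero other than $\xi=0$.

A closed ideal of $L^1(\mathbb R^d)$ whose transforms have no common zero outside $\{0\}$ contains every function with integral zero. If there is no common zero at all, it is all of $L^1$ (Rudin, 1962, Section 7.2). The first statement, applied to $\{K:K\star\delta_0=0\}$, shows that $\delta_0$ equals a constant $c$. Then (S5) gives $f_0\star(\delta_1-c)=0$, and the second statement gives $\delta_1=c$.

**The contrasting cases.** In each case, $E_0(a\mid X)=0$ if and only if $E_0(a\mid S)=0$. This follows, respectively, from linear independence, from analyticity and uniqueness of Laplace transforms, and from uniqueness of Fourier transforms. Every bounded function of $S$ is therefore a multiplier. $\square$

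### Proof of Theorem 3

Let $\lambda_j(x)=E(b_j\mid X=x)$ for the identity link, and $\lambda_j(x)=E_0(\Gamma b_j\mid X=x)$ otherwise. Then $\lambda_0>0$ and $k=\lambda_1/\lambda_0$. By (S1) and Assumption 2, the functions $A_j$ of Section 3 satisfy
$$A_j(V)=E(D\mid V)\int\lambda_j\,dF_V.\tag{S6}$$

Put $\delta=h-\tilde h$ for the identity link and $\delta=e^{h-\tilde h}-1$ otherwise. Let $u_j(x)=E_0(\tilde\beta_j-\beta_j\mid X=x)$. Subtracting the two versions of (5) gives
$$\delta(V)\int\lambda_j\,dF_V=\int u_j\,dF_V,\qquad j=0,1.\tag{S7}$$
Hence the symmetric function
$$\lambda_1(x)u_0(x')+\lambda_1(x')u_0(x)-\lambda_0(x)u_1(x')-\lambda_0(x')u_1(x)$$
has integral zero under $F_V\otimes F_V$. By completeness for pairs, it vanishes almost everywhere. With $p=u_0/\lambda_0$ and $q=u_1/\lambda_0$, this reads
$$k(x)p(x')+k(x')p(x)=q(x)+q(x').$$

The identity is continuous in the two triples $(k,p,q)$ and $(k',p',q')$. It therefore holds for any two points in the support of $(k,p,q)(X)$. Taking the points equal gives $q=kp$. Substituting back gives $(k-k')(p-p')=0$ for any two support points.

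Choose two support points with different values of $k$. They have the same value of $p$, and every other point differs in $k$ from at least one of them. So $p$ is constant, and (S7) with $j=0$ shows that $\delta$ is constant.

For the sufficient condition, $\iint s\,dF_v\,dF_v$ is a positive multiple of the Laplace transform, at $\theta(v)$, of the image of $s\,d(\mu\otimes\mu)$ under the map
$$(x,x')\mapsto(x+x',\,T(x)+T(x')).$$
If the transform vanishes on a set of positive Lebesgue measure, then by analyticity and uniqueness the image measure is zero. Strict convexity or concavity makes this map injective on unordered pairs. So a symmetric $s$ vanishes almost everywhere.

In the last logit case, $F_v$ has the same form with base measure $\mu(dx)/\{1+e^{g_0(x)+h(v)}\}$. By Fubini's theorem, we can fix a value of $h$ at which the transform vanishes for a set of $\theta$ of positive measure. The same argument then applies. $\square$

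### Proof of Theorem 4

Let $u^\dagger=(f,\beta_0,\ldots,\beta_J)$. Assumption 4 gives $Mu^\dagger=r$. For the instruments $a$ in Assumption 5 and any $u\in\mathbb U$, the bridge terms in $\langle a,Mu\rangle$ vanish because $a_j\in\mathcal N$. The definition of $\alpha$ then gives
$$\langle a,Mu\rangle=-E\Big(Rq\sum_ja_jb_j\Big)=\int q\,d\nu_1.$$
So $M^*a=l$ has a solution. Let $a^\dagger$ be the solution of minimum norm. It lies in the closure of the range of $M$.

*Nuisance estimators.* The operator $\hat M$ is an average of independent operators of rank at most $J+1$, with norms bounded by a multiple of $1+|Y|$. A variance calculation in the Hilbert–Schmidt norm gives $\|\hat M-M\|=O_p(n^{-1/2})$. Likewise $\|\hat r-r\|=O_p(n^{-1/2})$.

The ridge solution $\hat u$ minimizes its penalized criterion, so
$$\|\hat r-\hat M\hat u\|^2+n^{-1}\|\hat u\|^2\le\|\hat r-\hat Mu^\dagger\|^2+n^{-1}\|u^\dagger\|^2=O_p(n^{-1}).$$
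Hence $\|\hat u\|=O_p(1)$ and $\|M(\hat u-u^\dagger)\|=O_p(n^{-1/2})$. Similarly,
$$\|l-\hat M^*\hat a\|^2+n^{-1/2}\|\hat a\|^2\le O_p(n^{-1})+n^{-1/2}\|a^\dagger\|^2.$$
Thus $\|\hat a\|^2\le\|a^\dagger\|^2+o_p(1)$ and $\|M^*(\hat a-a^\dagger)\|=o_p(1)$. Approximating $a^\dagger$ by elements of the range of $M$ gives $\langle\hat a-a^\dagger,a^\dagger\rangle=o_p(1)$. Therefore
$$\|\hat a-a^\dagger\|^2=\|\hat a\|^2-\|a^\dagger\|^2-2\langle\hat a-a^\dagger,a^\dagger\rangle=o_p(1).$$

*Bias.* From now on, expectations are conditional on the first half of the sample. The bias of $\hat\psi$ is
$$\langle l,\hat u-u^\dagger\rangle-\langle\hat a,M(\hat u-u^\dagger)\rangle=\langle a^\dagger-\hat a,M(\hat u-u^\dagger)\rangle=o_p(n^{-1/2}).$$

*Variance.* Write $\hat\rho=\rho(O;\hat a,\hat u)$ and $\sigma_n^2=\operatorname{Var}(\hat\rho)$. Then $|\hat\rho|\le O_p(1)(1+|Y|)$ and $E\hat\rho=o_p(1)$. In particular, $\sigma_n=O_p(1)$. We next bound $\sigma_n$ from below.

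Put $\omega=\sum_ja_j^\dagger b_j$ and $\hat\omega=\sum_j\hat a_jb_j$, so that $\|\hat\omega-\omega\|_\infty=o_p(1)$. Define the signed measure $\Lambda(A)=-E\{\omega R\,1(V\in A)\}$. Since $M^*a^\dagger=l$, the measure $\Lambda-\nu_1$ annihilates every $q\in\mathcal H_V$ that $\nu_0$ annihilates. As $\mathcal H_V$ separates measures, $\Lambda=\nu_1-\kappa\nu_0$ for some constant $\kappa$. In particular $\omega\ne0$.

For the identity link, $\sigma_n^2\ge E\{\hat\omega^2\operatorname{Var}(Y\mid W,V)\}$. This is bounded away from zero with probability tending to one.

For the other links, $E\rho(O;a^\dagger,u^\dagger)=0$, and its bridge terms have mean zero because $M^*a^\dagger=l$. Thus $\int(1+f)\,d\Lambda=0$, which gives $\kappa=1+\psi>0$. Let $\hat f$ be the first component of $\hat u$. Since $\nu_0$ and $\nu_1$ are mutually singular,
$$E|Y\omega(1+\hat f)|\ge\int|1+\hat f|\,d|\Lambda|\ge\kappa\int(1+\hat f)\,d\nu_0=\kappa.$$
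The same bound holds for $\hat\omega$, up to $o_p(1)$. For the logit link, $\hat\rho^2\ge Y\hat\omega^2(1+\hat f)^2$, so $\sigma_n^2\ge\kappa^2-o_p(1)$. For the log link, the variance assumption and the Cauchy–Schwarz inequality give, for some $c>0$,
$$\sigma_n^2\ge cE\{\hat\omega^2(1+\hat f)^2\}\ge c\kappa^2/EY^2-o_p(1).$$

*Conclusion.* The conditional fourth moment of $\hat\rho$ is $O_p(1)$, and $1/\sigma_n=O_p(1)$. The Berry–Esseen bound, applied conditionally, gives $\sqrt n(\hat\psi-\psi)/\sigma_n\rightsquigarrow N(0,1)$. Chebyshev's inequality gives $\hat\sigma/\sigma_n\to1$ in probability. $\square$

### Proof of Theorem 5

**(a)** We work in the finite-dimensional space $L^2(P_V)$. The functions $E\{D\beta(W)\mid V\}$ form the orthogonal complement of $\mathcal N$. By Lemma 1, this complement contains $E(Y_hb_j\mid V)$. This is Assumption 4.

A function $\delta$ is orthogonal to all products $aA_j$ with $a\in\mathcal N$ exactly when $\delta\mathcal N\subseteq\mathcal N$. For the log and logit links this uses (S3). Such a $\delta$ is constant, so the products span all mean-zero functions, including $\alpha$. Finally, $\mathcal H_V$ contains every function of $V$, because it separates measures.

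**(b)** Put $U_j(\theta)=\int\lambda_j(x)e^{\theta_1x+\theta_2x^2}\mu(dx)$, with $\lambda_j$ as in (S6). These integrals converge absolutely for almost every $\theta$ in the open set $\theta(\mathcal O)$, and hence throughout it by convexity. So the $U_j$ are smooth, $U_0>0$, and
$$\partial_2U_j=\partial_1^2U_j.$$
Moreover, $\partial_1(U_1/U_0)$ is the covariance of $X$ and $k(X)$ under a law equivalent to $\mu$. It never vanishes, since $k$ is monotone and not constant.

Call a smooth, compactly supported signed density $e$ on $\mathcal O$ *null* if
$$\int e(v)\exp\{\theta_1(v)x+\theta_2(v)x^2\}\,dv=0\quad\text{for all }x.$$
Let $p_0$ be the density of $V$ under $P_0$, and $c(\theta)$ the log normalizing constant. If $e$ is null, then $a=e\exp\{c(\theta)\}/p_0$ satisfies $E_0(a\mid X)=0$. By Assumption 2, it belongs to $\mathcal N\cap C_c^\infty(\mathcal O)$. By (S6), $aA_j\,dP_V=E(D)\,eU_j\,dv$.

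Let $\mathcal R$ be the space of densities $U_0e_0+U_1e_1$ with $e_0$ and $e_1$ null. The measure $\alpha\,dP_V$ has a smooth, compactly supported density with integral zero. It suffices to show that $\mathcal R$ contains every such density.

Cover $\mathcal O$ by coordinate cubes in which $\theta_1$ and $\theta_2$ are the first two coordinates. Let $\phi$ be smooth with compact support in one cube, and put $L=-\partial_2-\partial_1^2$. Integration by parts shows that $L\phi$ is null, as is $\partial_i\phi$ for $i\ge3$. Direct calculation gives
$$U_1L(U_0\phi)-U_0L(U_1\phi)=2\,\partial_1\{\phi\,U_0^2\,\partial_1(U_1/U_0)\},$$
$$U_0L\phi=-\partial_2(U_0\phi)-\partial_1(U_0\partial_1\phi-\phi\,\partial_1U_0),$$
$$U_0\partial_i\phi=\partial_i(U_0\phi)\qquad(i\ge3).$$
The first identity shows that $\mathcal R$ contains $\partial_1\phi$ for every $\phi$. The other two then give the same for the remaining partial derivatives. Every smooth function with compact support in a cube and integral zero is a sum of such derivatives. So it lies in $\mathcal R$.

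Modulo $\mathcal R$, all smooth densities of mass one supported in a given cube are therefore equal. Suppose two cubes have overlapping images under $\theta$. Choose densities $w$ and $w'$ of mass one on them with the same $\theta$-marginal. Then $(w-w')/U_0$ is null, so $w-w'\in\mathcal R$. The images of the cubes form an open cover of the connected set $\theta(\mathcal O)$, so all cubes give the same class modulo $\mathcal R$. A partition of unity now shows that every smooth, compactly supported density of total mass zero lies in $\mathcal R$. $\square$

### Proof of Corollary 1

Assumptions 1–3 hold conditionally on $Z=z$. For Assumption 3, apply the unconditional version to functions supported on that arm. Theorem 1 therefore identifies $h(z,\cdot)$ up to a constant.

Since $1(Z=z)q(C)-1\in\mathcal N$, (S2) gives $E\{1(Z=z)q(C)\mid X,W\}=1$. The displayed expression therefore equals
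$$E\{h(z,C)+g_z(X,W)\}=E\{E(Y\mid X,Z=z,C)\}=E\{Y(z)\}.$$
The unknown constant cancels because $E\{1(Z=z)q(C)\}=1$. $\square$

### Proof of Corollary 2

We have $E(Y_h\mid X,W,V)=g(X)$ and $E(W\mid X,C)=X$. Hence
$$\operatorname{Cov}\{h(V),Y_h\mid C\}=\gamma_1(C)\operatorname{Cov}\{X,g(X)\mid C\},$$
$$\operatorname{Cov}(W,Y_h\mid C)=\operatorname{Cov}\{X,g(X)\mid C\}.$$
Their ratio is $\gamma_1(C)$, and $\mathrm{NIE}(x',x'')=(x'-x'')E\gamma_1(C)$. By Theorem 1 and (3), $h$ is identified up to a function of $C$. Adding such a function changes neither covariance. $\square$
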